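# HOW INTERACTIONS TRADE AGAINST AUDITS WHEN A POLICY UPDATE MUST BE FOUND AND CERTIFIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Checking a given policy update under censored feedback takes interactions to produce outcomes and audits to reveal their rewards. Up to constants in the error, neither resource can replace the other. We show that this changes when the update must also be found. We assume $K$ actions, rewards in $[0,1]$, a fixed behavior policy, known ordinary feedback, and audits decided as outcomes arrive. Suppose some update that at most doubles each action probability gains a small amount $\Delta$. With uniform policies and all rewards missing, $O(\Delta^{-2})$ audited interactions suffice to check that update, or to produce an unchecked improvement. Producing a certified improvement from $T$ interactions and $N$ audits requires $NT=\Omega(K/\Delta^4)$, however the data are reused. More generally, for all full-support policies, missingness rates, expected budgets and error probabilities at most $1/20$, we determine the smallest workable $\Delta$ up to universal constants, in the worst case over ordinary feedback. For the uniform example and a stated range of budgets, we also determine the largest certifiable gain. In that range, keeping a constant fraction of $\Delta$ takes a number of audits exponential in $K/(T\Delta^2)$.

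## 1 INTRODUCTION

A system chooses uniformly among a million prompts. Each prompt succeeds with probability $0.49$ or $0.51$, as decided by a hidden fair coin, and a success is seen only if someone pays to check it. Keeping just the better prompts would gain about $0.01$. Ignoring constant factors, $10^4$ checked outcomes would verify this update if someone supplied it. The same number would yield a policy-gradient step that probably improves the system. Yet to produce an update *and* certify it, the number of outcomes times the number of checks must reach $10^{14}$.

Anonymous (2027) introduced this two-budget model of censored feedback and found, up to constants, the smallest worst-case error in evaluating a fixed candidate. In that paper's experiments, a learner that certifies its updates buys about 166 times as many audits as one that accepts every proposal. Its proposals ignore the cost of certifying them, and its evaluations use fresh data. Both choices can be revisited: proposals can target statistical significance (Chernozhukov et al., 2025), and adaptive data reuse can be cheap (Gribelyuk et al., 2026).

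How far can such changes lower the cost? We treat proposal and evaluation as one procedure, which may select audits adaptively and use every observation for any purpose. It must return a better policy whenever there is enough room to improve, and it must rarely return a policy that is not better.

The obstacle is that nobody tells the procedure which actions are good. In the example, a first audit of a prompt is a fair coin, exactly as if all prompts were equal. Evidence comes only from agreement between audits of the same prompt. An audit is therefore worth more when its action recurs more often, and recurrence is bought with interactions.

- **What separate analyses miss.** For a fixed candidate, the two budgets impose separate requirements. Under on-policy sampling, neither checking a good nearby candidate nor producing an unchecked one has a cost that grows with $K$ (Section 2).
- **What a certified update costs.** We prove a lower bound for all adaptive procedures under a fixed behavior policy. A design fixed in advance attains it, with no logarithmic loss. In the uniform example, the budgets trade through their product (Section 3).
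- **What a large certified gain costs.** In the uniform example and a stated range of budgets, the best gain grows as the square root of the interactions but only as the square root of a logarithm of the audits (Section 4).

## 2 What is cheap when proposal and evaluation are separate?

### 2.1 Outcomes, audits, and certified updates

We use the observation model of Anonymous (2027). Each of $K\ge2$ actions has a fixed joint law of a reward $R\in[0,1]$ and a visibility indicator $G$. Ordinary feedback is $(a,G,GR)$, and its law is known. Write

$$p_a=\mathbb P(G=0\mid a),\quad s_a=\mathbb E[GR\mid a],\quad h_a=\mathbb E[R\mid a,G=0],\quad \mu_a=s_a+p_ah_a .$$

A *system* is any choice of laws for the missing rewards. We assume that some $p_a$ is positive.

The current policy $\pi$ and the behavior policy $\rho$ are known and have full support. Each interaction draws an action from $\rho$. If its reward is missing, the procedure decides at that time whether to audit it. Audit and stopping decisions may depend on all earlier observations and on internal randomness. On every system, the expected numbers of interactions and audits must be at most $T>0$ and $N>0$. Put $r_a=\rho_ap_a$ and $c_a=Tr_a$. The expected audit counts then lie in

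$$\mathcal A(T,N)=\Big\{n\ge0:\ n_a\le c_a,\ \sum_an_a\le N\Big\}.$$

The *gain* of a policy $\pi'$ is $(\pi'-\pi)^\top\mu$. The *headroom* is the largest gain available without more than doubling any probability:

$$\Gamma=\max_{\pi'\le2\pi}(\pi'-\pi)^\top\mu=\min_b\sum_a\pi_a|\mu_a-b|. \tag{1}$$

A procedure either abstains or returns a policy, which need not satisfy $\pi'\le2\pi$. It *certifies at headroom* $\Delta$ if:

1. on every system, it returns a policy with nonpositive gain with probability at most $\delta$;
2. on every system with $\Gamma\ge\Delta$, it returns a policy with positive gain with probability at least $1-\delta$.

Let $\Delta^*_\delta(T,N)$ be the infimum of the $\Delta$ for which this is possible. Throughout, $0<\delta\le1/20$ and $L=\log(1/\delta)$. The symbols $\asymp$ and $\gtrsim$ hide universal constants.

### 2.2 Checking without searching, and searching without checking

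For a fixed update $d=\pi'-\pi$, Theorem 4 and equation (34) of Anonymous (2027) identify the minimax estimation error, up to constants, with

$$\mathcal R_z(T,N)=\inf_{n\in\mathcal A(T,N)}\max\Big\{\sum_a|d_a|p_au_a:\ u\in[0,\tfrac12]^K,\ \sum_an_au_a^2\le z^2\Big\},\qquad z\asymp\sqrt L. \tag{2}$$

The following elementary facts are our points of comparison.

**Proposition 1 (The separate tasks).** *(i) For every fixed update,*

$$\max\{\mathcal R_z(T,\infty),\mathcal R_z(\infty,N)\}\le\mathcal R_z(T,N)\le\mathcal R_z(T,\infty)+\mathcal R_z(\infty,N).$$

*(ii) If $\rho=\pi$ and a candidate $\pi'\le2\pi$ is given, then $\lceil2L/\Delta^2\rceil$ fully audited interactions distinguish gain at least $\Delta$ from nonpositive gain, with error probability at most $\delta$.*

*(iii) If $\rho=\pi$ and $\Gamma\ge\Delta$, then $\lceil L/\Delta^2\rceil$ fully audited interactions yield a policy whose gain is positive with probability at least $1-\delta$.*

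By (i), the scarcer resource alone determines the order of the error. Parts (ii) and (iii) do not combine, because the policy in (iii) need not have the margin that (ii) requires.

## 3 What budgets does a certified update need?

### 3.1 The threshold

Suppose $h_a=(1\pm\theta)/2$. If the sign is specified, one audit carries information of order $\theta^2$ against $h_a=1/2$. If the sign is unknown, the relevant quantity turns out to be

$$\psi_a(\theta)=\theta^2\min\{1,c_a\theta^2\}.$$

The extra factor measures how much all the outcomes of action $a$ could reveal about its sign. With weights $w_a=\pi_a(1-\pi_a)p_a$, define

$$\mathcal G_L(T,N)=\inf_{n\in\mathcal A(T,N)}\max\Big\{\sum_aw_a\theta_a:\ \theta\in[0,1]^K,\ \sum_an_a\psi_a(\theta_a)\le L\Big\}. \tag{3}$$

In (2), interactions only limit the allocation. In (3), they also set the value of each audit. Call ordinary feedback *balanced* if $s_a+p_a/2$ is the same for every action. For any $p$, this holds when all visible rewards equal $1/2$.

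**Theorem 2 (Smallest headroom that permits certification).** *In the model of Section 2.1, every law of ordinary feedback satisfies*

$$\Delta^*_\delta(T,N)\le2^{27}\,\mathcal G_L(T,N),$$

*and every balanced law satisfies*

$$\Delta^*_\delta(T,N)\ge\mathcal G_L(T,N)/160 .$$

*If $c_a\ge\log K$ whenever $p_a>0$, the lower bound also holds for procedures that store outcomes and audit them later.*

We have not optimized the constants. Some condition such as balance is needed, because ordinary feedback can otherwise reveal an improvement for free. The lower bound uses only the decision to return or abstain. It therefore applies even to certifying that an improvement exists.

**Corollary 3 (Product law).** *Let $\pi=\rho$ be uniform, let all actions share the same $(s,p)$, and let $N\le pT$. Then*

$$\Delta^*_\delta(T,N)\asymp p\min\Big\{1,\ \Big(\frac LN\Big)^{1/2}+\Big(\frac{KL}{pNT}\Big)^{1/4}\Big\}.$$

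*For $\Delta/p$ below a universal constant, the following conditions are therefore necessary and sufficient, up to constants, for certification at headroom $\Delta$:*

$$N\gtrsim\frac{p^2L}{\Delta^2},\qquad NT\gtrsim\frac{p^3KL}{\Delta^4}. \tag{4}$$

The condition $N\le pT$ loses nothing, since further audits cannot be used. Take $p=1$ and $K\ge L$. The best budgets run along a hyperbola, from $T\asymp N\asymp\sqrt{KL}/\Delta^2$ to $T\asymp KL/\Delta^2$ and $N\asymp L/\Delta^2$. If an audit costs $\ell$ interactions, the total cost obeys

$$T+\ell N\gtrsim\sqrt{\ell KL}/\Delta^2 .$$

At equal prices, this exceeds the costs in Proposition 1 by a factor of order $\sqrt{K/L}$.

### 3.2 Where the audits should go

A single scalar equation evaluates (3). Sums involving $\tau$ run over the actions with $p_a>0$.

**Lemma 4 (Explicit form).** *There is a unique $Q>0$ such that $Q=\sum_aw_a\tau_a$, where*

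$$\tau_a=\min\Big\{1,\ \max\Big[\Big(\frac LN\Big)^{1/2},\Big(\frac L{Nc_a}\Big)^{1/4},\frac{Lw_a}{Qc_a},\Big(\frac{Lw_a}{Qc_a^2}\Big)^{1/3}\Big]\Big\}. \tag{5}$$

*It satisfies $Q/\sqrt2\le\mathcal G_L(T,N)\le2Q$.*

The second entry in the maximum is the one that involves both budgets. Where it determines $\tau_a$, our design assigns audit allowances proportional to $w_ar_a^{-1/4}$. Rare actions thus receive more than their proportional share. Actions with $\tau_a=1$ receive none.

The design also clusters its audits. It randomly chooses blocks of outcomes from the same action, using one half of each block to propose and the other half to validate. Many small blocks catch a few large differences between actions, while a few large blocks catch many small differences.

Clustering matters. In Corollary 3 with $p=1$, suppose each outcome is audited by an independent coin of rate $N/T$. The lower-bound proof then applies with $c_a=N/K$ and gives $N^2\gtrsim KL/\Delta^4$, however large $T$ is.

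## 4 How large a gain can be certified?

Theorem 2 asks only for a positive gain, as does the acceptance rule of Anonymous (2027). We now ask how much of the headroom can be kept.

Let $\pi=\rho$ be uniform, let all rewards be missing, and fix $\delta=1/20$. Each action yields $c=T/K$ outcomes on average, so the audit budget covers all outcomes of $B=N/c$ actions. In the two requirements of Section 2.1, replace "nonpositive gain" by "gain below $g$" and "positive gain" by "gain at least $g$". Let $g^*$ be the supremum of the achievable $g$.

**Theorem 5 (Largest certified gain).** *There is a universal constant $C$ such that, in this example, if $0<\Delta\le1/8$ and $C\Delta^{-6}\le B\le\min\{K,e^c\}$, then*

$$g^*\asymp\min\Big\{\Delta,\ \Delta^2\sqrt{\frac TK\log\frac{NK}T}\Big\}. \tag{6}$$

*The upper bound on $g^*$ holds on the larger range $30\le B\le\min\{K,e^c\}$, and it holds even if the first requirement is dropped.*

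On the larger range, a gain of $\kappa\Delta$ therefore requires

$$N\ \ge\ \frac TK\exp\Big(\frac{\kappa^2K}{C'\,T\Delta^2}\Big)$$

for a universal $C'$. Halving the interactions doubles the audit bound from the product law. Here it squares the exponential factor. With few outcomes per action, only an unusually lucky record singles out a good action, and many actions must be audited before such a record appears.

## 5 Related work

**Evaluating a given target.** Anonymous (2027) supplies the model and the benchmark (2). Balachandran (2026) gives matching label bounds for certifying a given model update. Fitas (2026) proves a minimax law in candidates and labels for estimating a specified family of quantities. In these results the target is fixed before the data are seen.

**Finding an improvement.** Thomas et al. (2015) split data between proposal and validation, as our upper bound does. Katz-Samuels and Jamieson (2020) distinguish finding a good arm from verifying it. Our formulation with abstention is that of Bastani et al. (2026). They study a fully labeled, balanced sample and, for a restricted class of algorithms, separate finding an improvement from showing that one exists. Their model has no audit budget.

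**Detecting deviations of unknown sign.** Random-sign alternatives and their fourth-power information are classical (Ingster and Suslina, 2003; Paninski, 2008). The cube-root entry in (5) is the analogue of the hard perturbation of Valiant and Valiant (2017). A recent preprint treats identity testing at every confidence level (*Tilt and Hide*, 2026). These results have one sample budget. Balcan et al. (2012) introduced property testing with unlabeled samples and selected labels.

The closest precursor of (4) is Jamieson et al. (2016). They prove a fourth-power lower bound for detecting a mixture of coins when every coin is flipped the same, predetermined number of times. Theorem 2 covers adaptive audits and stopping, unequal weights and unequal random arrivals. It also has a matching procedure that returns a policy. That procedure's range of block sizes adapts Levin's work-investment strategy (see Goldreich, 2014), with weights chosen to avoid a logarithmic loss.

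## 6 Conclusion

Under a fixed behavior policy, better proposals and data reuse cannot in general bring the cost of a certified update down to the cost of evaluating a good one. The modulus (3) gives the limit up to constants. In the uniform example, interactions and audits trade through their product for a positive gain. Within the range of Theorem 5, they trade exponentially for a gain comparable to the headroom.

The lower bounds do not cover procedures that change the behavior policy before certifying. The upper bounds assume known ordinary feedback, and their constants are too large for direct use.

## A FULL PROOFS

Write $e_a$ for the unit vector of action $a$, $J=\pi^\top\mu$, and $\tilde\pi_a=\pi_a(1-\pi_a)$. We use the standard bound $\operatorname{kl}(x,y)\le(x-y)^2/[y(1-y)]$ on Bernoulli relative entropy.

To verify (1), note that feasible updates have $|d_a|\le\pi_a$ and $\sum_ad_a=0$. Hence $d^\top\mu\le\sum_a\pi_a|\mu_a-b|$ for every $b$. Equality holds when $b$ is a median: take $d_a=\pi_a$ above it, take $d_a=-\pi_a$ below it, and balance the sum on ties.

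Let $\Lambda=\frac12\sum_{a\ne a'}\pi_a\pi_{a'}|\mu_a-\mu_{a'}|$. Averaging (1) over $b=\mu_{a'}$ and using the triangle inequality give, for every $b$,

$$\Gamma/2\le\Lambda\le\sum_a\tilde\pi_a|\mu_a-b|,\qquad\text{and hence}\quad\Lambda\le\Gamma. \tag{7}$$

### A.1 Proof of Proposition 1

(i) The first inequality is monotonicity in the budgets. For the second, take any $n^\circ\ge0$ with total at most $N$, and set $n_a=\min\{n_a^\circ,c_a\}$. Let $u$ be feasible for $n$ in (2). Its restriction to $\{a:n_a^\circ\le c_a\}$ is feasible for $n^\circ$. The remainder is feasible for the allocation $(c_a)$, which attains $\mathcal R_z(T,\infty)$. Add the two bounds and take the infimum over $n^\circ$.

(ii) For $A\sim\pi$, the variable $(d_A/\pi_A)(R-1/2)$ lies in $[-1/2,1/2]$ and has mean $d^\top\mu$. Compare its sample mean with $\Delta/2$ and apply Hoeffding's inequality.

(iii) From $n$ interactions, take a small step along $\sum_i(R_i-1/2)(e_{A_i}-\pi)$. The gain has the sign of $\sum_iZ_i$, where $Z_i=(R_i-1/2)(\mu_{A_i}-J)$. Put $v=\sum_a\pi_a(\mu_a-J)^2\ge\Gamma^2$. Then $\mathbb EZ_i=v$, $\mathbb EZ_i^2\le v/4$, and $|Z_i|\le1/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{-2Z_i}\le1-v$. Thus $\mathbb P(\sum_iZ_i\le0)\le e^{-n\Delta^2}$. ∎

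### A.2 Proofs of Lemma 4 and Corollary 3

As a function of $Q$, the sum $\sum_aw_a\tau_a$ is positive, bounded, continuous and nonincreasing. It therefore has a unique fixed point. Put $f_a=w_a\tau_a/Q$, so that $\sum_af_a=1$.

The larger of the first two entries in the maximum in (5) is the positive solution of $\psi_a(\theta)=L/N$. The larger of the last two is the positive solution of $c_a\psi_a(\theta)/\theta=Lw_a/Q$. Both left sides increase in $\theta$. Since $\tau_a$ is at most the larger solution, $\psi_a(\tau_a)\le L/N+Lf_a/c_a$. Consequently,

$$\sum_an_a\psi_a(\tau_a)\le2L\qquad\text{for every }n\in\mathcal A(T,N). \tag{8}$$

So $\tau/\sqrt2$ is feasible in (3) for every allocation, and $\mathcal G_L\ge Q/\sqrt2$.

Call $a$ *active* if $p_a>0$ and $\tau_a<1$. For an active action, $\tau_a$ is at least both solutions, so

$$n_a^*:=\frac{Lf_a}{\psi_a(\tau_a)}\le\min\{Nf_a,c_a\}. \tag{9}$$

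Set $n_a^*=0$ for the other actions. Then $n^*\in\mathcal A(T,N)$. Let $\theta$ be feasible for $n^*$. Coordinates with $\theta_a\le\tau_a$ contribute at most $Q$ to $\sum_aw_a\theta_a$. The others are active and satisfy $\psi_a(\theta_a)\ge\psi_a(\tau_a)\theta_a/\tau_a$, that is, $n_a^*\psi_a(\theta_a)\ge Lw_a\theta_a/Q$. They also contribute at most $Q$. Hence $\mathcal G_L\le2Q$. ∎

In Corollary 3, $c_a=c=pT/K$. Try the common value

$$\tau=\min\big\{1,\max[(L/N)^{1/2},(L/(Nc))^{1/4}]\big\},\qquad Q=p(1-1/K)\tau .$$

If $\tau=1$, this solves (5). If $\tau<1$, then $c\psi_a(\tau)=cL/N\ge L/K=Lw_a\tau/Q$. The last two entries in (5) are then at most $\tau$, so it again solves (5). The corollary follows from Lemma 4 and Theorem 2. ∎

### A.3 The lower bound in Theorem 2

#### A.3.1 Information about unknown signs

Fix $\theta\in[0,1/2]^K$. Under $\mathbb P$, draw independent uniform signs $\zeta_a$ and let the missing rewards of action $a$ be Bernoulli with mean $(1+\zeta_a\theta_a)/2$. Under $\mathbb P_0$, all missing rewards are fair bits. Ordinary feedback has the same law in both cases. The history includes the procedure's internal randomness.

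**Lemma 6 (Information from adaptive audits).** *Suppose a procedure runs for at most $T'$ interactions and makes $n_a$ expected audits of action $a$ under $\mathbb P$. Then the laws of its history satisfy*

$$\operatorname{KL}(\mathbb P,\mathbb P_0)\le\sum_an_a\theta_a^2\min\{1,T'r_a\theta_a^2\}.$$

*Proof.* The likelihood depends on the signs through a product with one factor per audit. The signs are therefore independent given the history. Let $m_{a,t}$ be the posterior mean of $\zeta_a$ after $t$ interactions, held constant after stopping. This martingale starts at zero and moves only when $a$ is audited.

Suppose $a$ is audited when its posterior mean is $m$. The variable $2R-1$ equals $y\in\{-1,1\}$ with probability $(1+y\theta_am)/2$. By Bayes' rule, the new mean $m'$ satisfies

$$m'-m=\frac{y\theta_a(1-m^2)}{1+y\theta_am},\qquad|m'-m|\le2\theta_a,\qquad\mathbb E(m'-m)^2=\frac{\theta_a^2(1-m^2)^2}{1-\theta_a^2m^2}\le\theta_a^2. \tag{10}$$

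Orthogonality of martingale increments gives $\mathbb Em_{a,t}^2\le\theta_a^2n_a$ for every $t$.

Only audited rewards contribute to the chain rule for relative entropy. Each contributes $\operatorname{kl}((1+\theta_am)/2,1/2)\le\theta_a^2m^2$. Let $q_{a,t}\le r_a$ be the probability, given the past, that interaction $t$ produces an audit of $a$. Then

$$\operatorname{KL}(\mathbb P,\mathbb P_0)\le\sum_a\theta_a^2\sum_{t\le T'}\mathbb E[q_{a,t}m_{a,t-1}^2].$$

The inner sum is at most $n_a$ because $m^2\le1$. It is at most $T'r_a\theta_a^2n_a$ because $q_{a,t}\le r_a$. ∎

#### A.3.2 The hard systems

Let ordinary feedback be balanced, with common midpoint $b$. Suppose a procedure certifies at headroom $Q/80$. Take $\theta_a=\tau_a/10$ when $p_a>0$, and $\theta_a=0$ otherwise. Then $\mu_a=b+\zeta_ax_a$ with $x_a=p_a\theta_a/2$, and $\sum_a\tilde\pi_ax_a=Q/20$.

By (7), $\Lambda\le Q/20$. For $a\ne a'$,

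$$\mathbb E|\mu_a-\mu_{a'}|=\max\{x_a,x_{a'}\}\ge(x_a+x_{a'})/2,$$

so $\mathbb E\Lambda\ge Q/40$. These two bounds imply $\mathbb P(\Lambda\ge Q/80)\ge1/3$. On that event, $\Gamma\ge Q/80$.

Make the procedure abstain if it asks for more than $12T$ interactions. By Markov's inequality, this happens with probability at most $1/12$. The truncated procedure therefore returns a policy with $\mathbb P$-probability at least $0.95/3-1/12>0.23$. Under $\mathbb P_0$ every policy has gain zero, so it returns a policy with probability at most $\delta$. Data processing and $L\ge\log20$ give

$$\operatorname{KL}(\mathbb P,\mathbb P_0)\ge\operatorname{kl}(1/5,\delta)\ge L/5-0.501>L/40 .$$

The budgets hold on every system, so the expected counts under $\mathbb P$ lie in $\mathcal A(T,N)$. Lemma 6 and (8) give

$$\operatorname{KL}(\mathbb P,\mathbb P_0)\le\frac1{100}\sum_an_a\psi_a(\tau_a)\le L/50. \tag{11}$$

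This is a contradiction. Hence $\Delta^*_\delta\ge Q/80\ge\mathcal G_L/160$.

#### A.3.3 Stored outcomes

Now allow later audits, and assume $c_a\ge\log K$ whenever $p_a>0$. Reveal the actions and visibility indicators of the first $\lfloor12T\rfloor$ interactions in advance. They are independent of the signs. Abstain at once if some action has more than $36c_a$ missing outcomes among them. By a Chernoff bound, this has probability at most

$$\sum_{a:p_a>0}e^{12(e-1)c_a-36c_a}\le K^{-14}.$$

The return probability thus remains above $1/5$.

Index the martingale by audits. By optional stopping, the posterior mean just before the $i$th audit of $a$ still has second moment at most $\theta_a^2n_a$. At most $36c_a$ values of $i$ occur. So Lemma 6 holds with $36c_a$ in place of $T'r_a$. Since $36\le100$, (11) is unchanged. ∎

### A.4 The upper bound in Theorem 2

We certify at headroom $2^{26}Q$, which is at most $2^{27}\mathcal G_L$.

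Let $b_-=\max_as_a$ and $b_+=\min_a(s_a+p_a)$, attained at actions $a_-$ and $a_+$. Then $\mu_{a_-}\ge b_-$ and $\mu_{a_+}\le b_+$. If $b_->b_+$, moving probability from $a_+$ to $a_-$ is a certain improvement. Otherwise put $I=[b_-,b_+]$. Every $b\in I$ satisfies $|\mu_a-b|\le p_a$ for all $a$.

#### A.4.1 The design

A *block* of action $a$ has a depth $k$ and a weight $\lambda\le1$. It consists of $2k$ audited rewards of $a$. Only active actions request blocks.

Call an active action *frequent* if $c_a\ge16$, and *rare* otherwise. For a frequent action, let $k_a$ be the largest of $1,16,16^2,\ldots$ not exceeding $\min\{c_a/16,\tau_a^{-2}\}$. For a rare action, let $k_a=1$. In both cases set

$$\lambda_a=k_a\tau_a^2\le1,\qquad y_a=2^{-12}Lf_a/\lambda_a^2 .$$

Requests use independent coins.

- A frequent action has levels $j=0,\ldots,\log_{16}k_a$. At level $j$ it requests blocks of depth $16^{-j}k_a$ and weight $4^{-j}\lambda_a$. Their number is $8^jy_a$, rounded randomly to an adjacent integer with the same mean.
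- A rare action has only level $0$. It requests one block of depth $1$ and weight $\lambda_a$ with probability $y_a/\chi(c_a)$, where $\chi(c)=\mathbb P(\operatorname{Poisson}(c)\ge2)$.

Run a $\operatorname{Poisson}(T)$ number of interactions. The numbers of missing outcomes of the actions are then independent $\operatorname{Poisson}(c_a)$ variables. Audit each action's missing outcomes until its request is filled. *Keep* its blocks if the whole request is filled.

For a frequent action, $k_a\ge\psi_a(\tau_a)/(256\tau_a^4)$. By (9),

$$y_ak_a\le n_a^*/16\le c_a/16. \tag{12}$$

Its expected request is at most $4y_ak_a\le n_a^*/4$ audits. Its largest possible request is at most $4y_ak_a+32k_a/15<c_a/2$. The request is therefore filled whenever at least $c_a/2$ missing outcomes arrive. This event is independent of the request and fails with probability at most $e^{-c_a/8}$.

For a rare action, the ratio $\chi(c)/c^2=\int_0^1ue^{-cu}\,du$ decreases in $c$ and exceeds $1/512$ at $c=16$. Since $\psi_a(\tau_a)\le c_a\tau_a^4$, the request probability is at most $n_a^*/(8c_a)\le1/8$. The expected number of audits is at most $n_a^*/8$. A block is kept with probability exactly $y_a$.

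Both budgets are therefore respected.

#### A.4.2 The proposal and its certificate

Abstain if no block is kept. Otherwise index the kept blocks by $i$, with action $a(i)$, depth $k_i$, weight $\lambda_i$ and mean $\mu_i=\mu_{a(i)}$. Each half of a block gives an estimate $s_a+p_a\cdot(\text{sample mean})$ of $\mu_i$. Call these estimates $X_i$ and $X_i'$, and put

$$\sigma_i^2=p_{a(i)}^2/k_i,\qquad\alpha_i=\lambda_i/\sigma_i^2,\qquad\xi_i=(X_i-\mu_i)/\sigma_i .$$

Given the requests and arrivals, all the estimates are independent. Hoeffding's lemma gives $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$, and the same bound holds for the second halves.

Let $\hat b$ be the point of $I$ nearest to $\sum_i\alpha_iX_i/\sum_i\alpha_i$. Define

$$d_i=\alpha_i(X_i-\hat b),\qquad v=\sum_id_i^2\sigma_i^2,\qquad D_0=\sum_id_i(\mu_i-\hat b).$$

Let $a_0=a_+$ if $\sum_id_i>0$, and $a_0=a_-$ otherwise. The proposed direction is $u=\sum_id_i(e_{a(i)}-e_{a_0})$. A positive $\sum_id_i$ forces $\hat b=b_+$, and a negative one forces $\hat b=b_-$. Hence

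$$u^\top\mu=D_0+\Big(\sum_id_i\Big)(\hat b-\mu_{a_0})\ge D_0 .$$

Choose $\varepsilon>0$ so that $\pi+\varepsilon u$ is a policy. Return this policy if

$$\sum_id_i(X_i'-\hat b)>\sqrt{2Lv}, \tag{13}$$

and otherwise abstain. Given also the first halves, the left side of (13) is $D_0$ plus a centered sub-Gaussian variable with variance proxy $v$. So a policy with nonpositive gain is returned with probability at most $\delta$, on every system.

#### A.4.3 The kept blocks contain enough signal

Put $S(b)=\sum_i\alpha_i(\mu_i-b)^2$.

**Lemma 7.** *If $\Gamma\ge2^{26}Q$, then $\min_{b\in I}S(b)\ge100L$ with probability at least $1-2\delta^2$.*

*Proof.* Let $b^*$ be the point of $I$ nearest to the $\tilde\pi$-weighted mean of $\mu$. Using positive and negative parts, define

$$M_\pm=\sum_a\tilde\pi_a(\mu_a-b^*)_\pm,\qquad S_\pm=\sum_i\alpha_i(\mu_i-b^*)_\pm^2 .$$

By (7), $M_++M_-\ge\Gamma/2$. There are three cases.

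- If $M_+>M_-$, then $b^*=b_+$ and $S\ge S_+$ on $I$.
- If $M_->M_+$, then $b^*=b_-$ and $S\ge S_-$ on $I$.
- If $M_+=M_-$, then $S\ge\min\{S_+,S_-\}$ everywhere.

By symmetry, it suffices to show that $M_+\ge\Gamma/4$ implies $\mathbb P(S_+<100L)\le\delta^2$.

Actions with $p_a=0$ have $\mu_a=b^*$. For the others, set $\theta_a=(\mu_a-b^*)_+/p_a\in[0,1]$, and let $P=\{a:\theta_a>\tau_a\}$. All actions in $P$ are active, and

$$\sum_{a\in P}w_a\theta_a\ge\Gamma/4-Q. \tag{14}$$

For $a\in P$, define

$$t_a=\sqrt{\lambda_ak_a}\,\theta_a=\frac{\lambda_a\theta_a}{\tau_a},\qquad j_a=\lfloor\log_8\max\{t_a,1\}\rfloor,\qquad\omega_a=\min\{1,t_a^2\},\qquad z_a=8^{j_a}y_a\omega_a .$$

Level $j_a$ exists, because $t_a\le\sqrt{k_a}$ gives $16^{j_a}\le k_a^{2/3}\le k_a$. Each kept block at this level adds $64^{-j_a}t_a^2\ge\omega_a$ to $S_+$. Let $W_a$ be $\omega_a$ times the number of such blocks. The $W_a$ are independent, and $S_+\ge\sum_{a\in P}W_a$.

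If $t_a\le1$, then $z_a=2^{-12}Lf_a\theta_a^2/\tau_a^2$. If $t_a>1$, then $z_a\ge y_at_a/8=2^{-15}Lf_a\theta_a/(\lambda_a\tau_a)$. In both cases $z_a\ge2^{-15}Lw_a\theta_a/Q$. By (14), $\sum_{a\in P}z_a\ge511L$.

We next show that $\mathbb Ee^{-W_a}\le e^{-z_a/4}$. If $Y$ is a sum of independent Bernoulli variables and $0\le\omega\le1$, then $\mathbb Ee^{-\omega Y}\le e^{-\omega\mathbb EY/2}$. This settles the rare case. For a frequent action, apply it to the requested count and allow for too few arrivals. With $\beta=e^{-z_a/4}$, this gives

$$\mathbb Ee^{-W_a}\le\beta^2+e^{-c_a/8}(1-\beta^2).$$

By (12), $z_a\le y_ak_a\le c_a/16$. Since also $c_a\ge16$, we have $e^{-c_a/8}\le e^{-1-z_a}\le\beta/2$. The right side is then at most $\beta^2+\beta(1-\beta)=\beta$.

Markov's inequality now gives $\mathbb P(S_+<100L)\le e^{100L-511L/4}\le\delta^2$. ∎

#### A.4.4 The certificate succeeds

Assume $\Gamma\ge2^{26}Q$ and write $S=S(\hat b)$. We bound three noise terms.

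First, let $V=\sum_i\lambda_i^2\xi_i^2$. For $0\le s\le1/4$, the sub-Gaussian bound gives $\mathbb Ee^{s\xi_i^2}\le(1-2s)^{-1/2}\le e^{2s}$. The number of kept level-$j$ blocks of action $a$ is at most a sum of Bernoulli variables with total mean $8^jy_a$. These variables are independent within and across actions and levels. Since $e^{x/2}-1\le x$ on $[0,1]$,

$$\mathbb Ee^{V/4}\le\mathbb E\exp\Big(\frac12\sum_i\lambda_i^2\Big)\le\exp\Big(\sum_{a,j}8^jy_a16^{-j}\lambda_a^2\Big)\le e^L .$$

Thus $V\le12L$ except with probability $\delta^2$. On that event,

$$v=\sum_i\lambda_i\alpha_i(X_i-\hat b)^2\le2S+2V\le2S+24L .$$

Second, use the inner product $\langle x,x'\rangle=\sum_i\alpha_ix_ix_i'$. Then $D_0=S+\langle X-\mu,\mu-\hat b\mathbf 1\rangle$. The vector $\mu-\hat b\mathbf 1$ has squared norm $S$ and lies in the span of $\mu$ and $\mathbf 1$. This span does not depend on the audited rewards. For a unit vector $\phi$ in it, $\langle X-\mu,\phi\rangle$ has variance proxy $\sum_i\lambda_i\alpha_i\phi_i^2\le1$. Apply the tail bound at $2\sqrt L$ to an orthonormal basis, which has at most two vectors. Except with probability $4\delta^2$,

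$$D_0\ge S-\sqrt{8LS}.$$

Third, the left side of (13) is at least $D_0-2\sqrt{Lv}$, except with probability $\delta^2$.

Together with Lemma 7, these bounds give $D_0\ge0.71S$ and $v\le2.24S$. Since $L\le S/100$, we get $(2+\sqrt2)\sqrt{Lv}\le0.52S$. So (13) holds and the gain is positive. The total failure probability is at most $8\delta^2\le\delta$. ∎

### A.5 Proof of Theorem 5

#### A.5.1 No procedure gains more

Assume $30\le B\le\min\{K,e^c\}$. Use the prior of Section A.3.1 with every $\theta_a=\theta=4\Delta$. With probability at least $1-2e^{-K/8}\ge0.95$, each sign occurs on at least a quarter of the actions, and then $\Gamma\ge\Delta$. A procedure meeting the second requirement therefore gains at least $g$ with prior probability above $0.9$. No policy gains more than $\theta$, so $g\le4\Delta$.

Stop the procedure after $20T$ interactions, which changes it with probability at most $1/20$. Choose $\lambda>0$ so that

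$$\alpha:=\lambda^2\theta^2=\frac{\log B}{4c}\le\frac14 .$$

By (10) and $e^x\le1+x+x^2$ for $|x|\le1$, an audit of $a$ multiplies $\cosh(\lambda m_a)$ by at most $1+\alpha$ in conditional expectation. Put $F_{a,t}=\mathbb E[\cosh(\lambda m_{a,t})-1]$. Since $q_{a,t}\le1/K$,

$$F_{a,t}\le(1+\alpha/K)F_{a,t-1}+\alpha\,\mathbb Eq_{a,t}.$$

Iterate and sum over actions. At the final time,

$$\sum_aF_a\le\alpha Ne^{20\alpha c}=\tfrac14B^6\log B\le B^7/20 .$$

Except with probability $1/20$, every action then has $e^{\lambda|m_a|}\le2+2B^7\le B^8$. That is,

$$\max_a|m_a|\le\bar m:=16\theta\sqrt{c\log B}.$$

Condition on such a history. The returned update $d$ is now fixed, with $\sum_a|d_a|\le2$, and its gain is $\frac\theta2\sum_ad_a\zeta_a$. Generate the independent signs as follows: with probability $|m_a|$ force $\zeta_a=\operatorname{sign}(m_a)$, and otherwise toss a fair coin.

The forced terms of $\sum_ad_a\zeta_a$ have expected absolute sum at most $2\bar m$. They exceed $40\bar m$ with probability at most $1/20$. The remaining terms have a symmetric sum, which is positive with probability at most $1/2$.

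Overall, the gain exceeds $20\theta\bar m$ with probability at most $3/20+1/2<0.9$. Hence $g\le20\theta\bar m=5120\,\Delta^2\sqrt{c\log B}$.

#### A.5.2 A procedure that attains the bound

Set

$$k=\lfloor c/8\rfloor,\qquad x=\frac{\sqrt{k\log B}}{36},\qquad g=\frac\Delta{32}\min\Big\{1,\frac{x\Delta}4\Big\}.$$

Recall that $c\ge\log B$. For large $C$, we have $c\le9k$, $2\le x\le k/12$ and $x^2\ge k$. Thus $g$ has the order in (6), and $g\ge\Delta^2/64$. The procedure has four steps.

1. Audit $\lfloor N/2\rfloor$ interactions, and let $\hat J$ be their mean reward.
2. Mark each action independently with probability $B/K$. Run $\operatorname{Poisson}(T/2)$ further interactions and audit the first $k+1$ outcomes of each marked action. Discard actions with fewer outcomes.
3. Turn each of the first $k$ rewards $R$ of a remaining action into an independent bit with mean $1/4+R/2$. Put the action in $\mathcal S$ if its bits sum to at least $t=\lceil k(1/4+\hat J/2)+2x\rceil$.
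4. If $\mathcal S$ is nonempty, let $\bar R$ average the last audited rewards of its actions. Return the uniform policy on $\mathcal S$ if $\bar R-\hat J-2/\sqrt{|\mathcal S|}-3/\sqrt N\ge g$. In all other cases, abstain.

The budgets hold because $N=Bc\le T$ and $B(k+1)\le N/4$. By Hoeffding's inequality, each of the bounds

$$|\hat J-J|\le\frac3{\sqrt N},\qquad\Big|\bar R-\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\mu_a\Big|\le\frac2{\sqrt{|\mathcal S|}} \tag{15}$$

fails with probability at most $2e^{-8}$. This proves the first requirement.

Now assume $\Gamma\ge\Delta$, and condition on a value of $\hat J$ satisfying (15). Put $q^*=1/4+J/2$. For large $C$, we have $k|\hat J-J|/2\le x/2$. Hence $x\le t-kq^*\le3x$, and in particular $t\le k$.

Actions enter $\mathcal S$ independently, with probabilities $(B/K)\,\nu\,\varphi(\mu_a)$. Here $\nu\ge1/2$ is the common probability of receiving $k+1$ outcomes, and

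$$\varphi(\mu)=\mathbb P\big(\operatorname{Bin}(k,1/4+\mu/2)\ge t\big)$$

is increasing.

**Selection is not too rare.** A binomial variable with an integer mean has that mean as its median (Kaas and Buhrman, 1980). So $\mathbb P(\operatorname{Bin}(k,t/k)\ge t)\ge1/2$. Data processing gives

$$\tfrac12\log\frac1{\varphi(J)}-\log2\le k\operatorname{kl}(t/k,q^*)\le\frac{48x^2}k .$$

Hence $\varphi(J)\ge B^{-1/12}/4$.

**Selection favors better actions.** With $q=1/4+\mu/2$ and $Y\sim\operatorname{Bin}(k,q)$,

$$(\log\varphi)'(\mu)=\frac{\mathbb E[Y-kq\mid Y\ge t]}{2q(1-q)}\ge x\qquad\text{for }J\le\mu\le J+x/k .$$

Since $x^2\ge k$, it follows that $\varphi(J+\Delta/4)/\varphi(J)\ge1+\min\{1,x\Delta/4\}$.

Let $\mathbb E_a$ average over a uniform action. Put $\vartheta=\mu_a-J$ and $U=(\varphi(\mu_a)/\varphi(J)-1)_+$. By (1), $\mathbb E_a\vartheta_+\ge\Delta/2$. Since $\mathbb E_a\vartheta=0$ and $\varphi$ increases,

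$$\gamma:=\frac{\mathbb E_a[\vartheta\varphi(\mu_a)]}{\mathbb E_a\varphi(\mu_a)}\ge\frac{\mathbb E_a[\vartheta_+U]}{1+\mathbb E_aU}.$$

Both $\vartheta_+$ and $U$ are nondecreasing in $\mu_a$. By Chebyshev's association inequality, the last numerator is at least $(\Delta/2)\mathbb E_aU$. Restricting to $\vartheta\ge\Delta/4$ shows that it is also at least $(\Delta/4)\min\{1,x\Delta/4\}$. Use the first bound if $\mathbb E_aU\ge1$, and the second otherwise. In both cases $\gamma\ge4g$.

**The selected set passes the test.** At least a fraction $\Delta/2$ of the actions have $\vartheta\ge0$. Therefore

$$M:=\mathbb E|\mathcal S|\ge\Delta B^{11/12}/16,\qquad Mg^2\ge2^{-16}C^{11/12}.$$

The sum $Z=\sum_{a\in\mathcal S}(\mu_a-J-\gamma)$ has mean zero. Its terms lie in $[-1,1]$, so both $Z$ and $|\mathcal S|$ have variance at most $M$. Except with probability $8/(Mg^2)$, we have $|\mathcal S|\ge M/2$ and $|Z|\le gM/2$. The uniform policy on $\mathcal S$ then gains at least $\gamma-g\ge3g$.

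Finally, $N\ge B\ge M$. For large $C$, this gives $4/\sqrt{|\mathcal S|}+6/\sqrt N\le2g$, so (15) implies that step 4 returns the policy. The total failure probability is at most $4e^{-8}+8/(Mg^2)\le1/20$. ∎
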